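\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=1.1in]{geometry}
\def\R{\mathbb R}
\def\B{\mathbb B}
\def\la{\langle}
\def\ra{\rangle}
\def\h{\hfill$\square$\medskip}
\def\pf{\noindent{\bf Proof. }}
\def\ve{\varepsilon}
\def\ok{\bar\kappa}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\begin{document}
\begin{center}
{\bf THE PATH FROM THE FERMAT-TORRICELLI POINT TO THE SYLVESTER CENTER: A PYTHAGOREAN INEQUALITY AND A SHARP LENGTH BOUND}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small\noindent{\bf Abstract:} If the balls in a generalized Fermat-Torricelli problem are inflated at a common rate, the solution travels to the solution of the generalized Sylvester problem. We ask what this path can look like and how long it can be. For arbitrary Euclidean balls in any dimension, we prove that it satisfies an inequality of Pythagorean type. Conversely, every curve in $\R^n$ satisfying this inequality is a uniform limit of such paths in $\R^{n+1}$. Our main result is that for $m$ points in a planar disc of radius $R$, the largest possible length of the path is of exact order $R\log m$.

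\medskip
\noindent{\bf Key words.} Convex analysis, Fermat-Torricelli problem, smallest enclosing ball, $k$-centrum, solution path.}

\section{Introduction}

A finite set of points has two classical centers. The \emph{Fermat-Torricelli point} makes the sum of the distances to the points as small as possible. The \emph{Sylvester center} does the same for the largest distance, and so it is the center of the smallest enclosing ball.

Nam, Hoang and An \cite{nha} study both problems for Euclidean balls, measuring the farthest distance to some of the balls and the shortest distance to the others. They treat the two problems separately. Once balls are allowed, however, one problem can be deformed into the other. Replace each of $m$ given points by a ball of radius $t$, and let $x(t)$ minimize the sum of the distances to these balls. Then $x(0)$ is the Fermat-Torricelli point. The balls first acquire a common point when $t$ is the Sylvester radius $R$, and $x(R)$ is the Sylvester center. We call $x(\cdot)$ the \emph{Torricelli-Sylvester path}. How far can it wander between its two ends?

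The individual problems along the path are familiar. Charging only for distance beyond a radius is the idea of partial coverage models \cite{bjks} and of soft-margin intersecting balls \cite{zt}. By the identity of Rockafellar and Uryasev \cite{ru} and Ogryczak and Tamir \cite{ot}, the path visits, for every $k$, a \emph{$k$-centrum}, that is, a minimizer of the sum of the $k$ largest distances; see \cite{np}. Dependence on the radius is studied in \cite{mss} for the opposite truncation, in which long distances are cut off and the solution may jump. Other paths in convex optimization behave in various ways. Bounded gradient orbits of planar convex functions have finite length \cite{dls}, a planar Tikhonov path may have infinite length \cite{bp}, and the path of a support vector machine may have exponentially many pieces \cite{gjm}. We know of no earlier estimate for the length or the modulus of continuity of the Torricelli-Sylvester path.

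For points, our first result reads
\begin{equation}\label{intro}
\|x(t)-x(t')\|^2\le |t^2-t'^2|.
\end{equation}
The same inequality is well known for the centers and radii of the smallest balls enclosing two nested sets, and it underlies the core-set method \cite{bc}. In our setting the balls $\B(x(t);t)$ leave points outside, and the sets they enclose need not be nested. Inequality (\ref{intro}) gives no bound on length, since it is satisfied even by space-filling curves. Our main result, Theorem \ref{main}, states that in the plane the worst-case length is of order $R\log m$.

The paper is organized as follows. Section 2 contains the model and its optimality conditions. In Section 3 we construct the path for arbitrary balls and prove the general form of (\ref{intro}), together with a converse. Section 4 is devoted to the length.

\section{Preliminaries}

As in \cite{nha}, let $\Omega_i=\B(a_i;r_i)$ for $i\in I$ and $\Theta_j=\B(b_j;s_j)$ for $j\in J$ be closed balls in $\R^n$, where $m:=|I|+|J|\ge2$. Zero radii and repetitions are allowed. Write $r_+:=\max\{r,0\}$. The farthest distance from $x$ to $\Omega_i$ is $\|x-a_i\|+r_i$, and the distance to $\Theta_j$ is $(\|x-b_j\|-s_j)_+$. List all the centers as $c_1,\dots,c_m$ and put
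\[
f_i(x):=\|x-c_i\|+\sigma_i,
\]
where $\sigma_i$ is the radius for a ball of the first collection and minus the radius for a ball of the second. Let $s:=\max_{j\in J}s_j$, with $s:=0$ if $J=\emptyset$. We assume that $R:=\min_x\max_if_i(x)$ is positive; otherwise both problems of \cite{nha} have value $0$ and the same solutions.

For $t\in\R$ consider the problem
\[
\mbox{minimize }\ \mathcal H_t(x):=\sum_{i=1}^m(f_i(x)-t)_+,\quad x\in\R^n,
\]
with solution set $S_t$ and optimal value $\phi(t)$. Then $S_0$ is the solution set of the generalized Fermat-Torricelli problem, and $S_R$ is that of the generalized Sylvester problem. Each $S_t$ is nonempty, compact and convex. Since $\mathcal H_t(x)$ is jointly convex, $\phi$ is convex. It vanishes exactly on $[R,\infty)$.

We call $\alpha\in[0,1]^m$ a \emph{multiplier at $(x,t)$} if
\[
\alpha_i=1\ \mbox{ when }f_i(x)>t,\qquad \alpha_i=0\ \mbox{ when }f_i(x)<t,\qquad 0\in\sum_i\alpha_i\,\partial f_i(x).
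\]
Its \emph{mass} is $\sum_i\alpha_i$.

\begin{proposition}\label{opt}
There is a multiplier of mass $k$ at $(x,t)$ if and only if $x\in S_t$ and $-k\in\partial\phi(t)$.
\end{proposition}
\pf The second condition says that $(x,t)$ minimizes $\mathcal H_t(x)+kt$ over $\R^{n+1}$. So does the first, by the subdifferential rules for sums and maxima \cite{hu}. \h

For $k\in\{1,\dots,m\}$, the minimum of $\mathcal H_t(x)+kt$ over $t$ is the sum of the $k$ largest values $f_i(x)$ \cite{ot,ru}. Hence $S_t$ consists of $k$-centra whenever $-k\in\partial\phi(t)$.

We also use two standard facts \cite{bcr}. A set defined from semialgebraic sets by a first-order formula is semialgebraic; on the line, it is a finite union of points and intervals. A semialgebraic function of one variable is $C^1$ off a finite set.

\section{The Torricelli-Sylvester Path for Euclidean Balls}

\subsection{Existence and a Pythagorean Inequality}

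Put $\psi(t):=(t+s)_+^2$.

\begin{lemma}\label{pyth}
Let $t'<t$, and let $\alpha$ and $\alpha'$ be multipliers at $(x,t)$ and $(x',t')$. If $\alpha\ne\alpha'$, then
\begin{equation}\label{P}
\|x-x'\|^2\le|\psi(t)-\psi(t')|.
\end{equation}
\end{lemma}
\pf Let $d:=x'-x$ and suppose that (\ref{P}) fails. Let $g_i$ and $g_i'$ be the inner products of $d$ with the subgradients of $f_i$ that occur in the two multiplier conditions. Then
\[
g_i\le f_i(x')-f_i(x)\le g_i',\qquad \sum_i\alpha_ig_i=\sum_i\alpha_i'g_i'=0.
\]
If $\alpha_i'=\alpha_i$, then $\alpha_i'g_i'\ge\alpha_ig_i$. We obtain a contradiction by proving the strict inequality for all other $i$.\\[1ex]
{\bf Case 1:} $\alpha_i'<\alpha_i$. Then $f_i(x)\ge t>t'\ge f_i(x')$, so $g_i<0$ and $\alpha_i'g_i'\ge\alpha_i'g_i>\alpha_ig_i$.\\[1ex]
{\bf Case 2:} $\alpha_i'>\alpha_i$. Then $f_i(x)\le t$ and $f_i(x')\ge t'$. Thus $\rho:=\|x-c_i\|$ and $\rho':=\|x'-c_i\|$ satisfy $\rho\le t+s$ and $\rho'\ge(\rho-t+t')_+$. The function $\rho\mapsto\rho^2-(\rho-t+t')_+^2$ increases on $[0,\infty)$, so $\rho^2-\rho'^2\le\psi(t)-\psi(t')<\|d\|^2$. Therefore
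\[
2\la x'-c_i,d\ra=\rho'^2-\rho^2+\|d\|^2>0.
\]
This gives $g_i'>0$ and $\alpha_i'g_i'>\alpha_ig_i'\ge\alpha_ig_i$. \h

Solutions need not be unique, even for three balls \cite[Section 4.1]{nha}. Let $U$ be the open set of those $t$ near which $\phi$ is affine. Note that $R\notin U$.

\begin{lemma}\label{single}
If $t\notin U$, then {\rm(\ref{P})} holds for all $t'\in\R$, $x\in S_t$ and $x'\in S_{t'}$. In particular, $S_t$ is a singleton.
\end{lemma}
\pf Call two parameters \emph{tied} if the subdifferentials of $\phi$ at them are the same singleton. By Proposition \ref{opt} and Lemma \ref{pyth}, (\ref{P}) holds for distinct parameters that are not tied. It remains to treat the case where $t'$ is equal or tied to $t$. Since $t\notin U$, there are $t_j\to t$, different from $t$ and $t'$, that are not tied to $t$, and hence not to $t'$. Compare $x$ and $x'$ with a point of $S_{t_j}$ and let $j\to\infty$. \h

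We can now define the \emph{Torricelli-Sylvester path} $x:[0,R]\to\R^n$. For $t\notin U$, let $x(t)$ be the point of $S_t$. If $0\in U$, let $x(0)$ be the point of $S_0$ nearest to $x(t_2)$, where $t_2$ is the right end of the component of $U$ containing $0$. On each component of $U\cap(0,R)$, interpolate linearly.

\begin{theorem}\label{path}
One has $x(t)\in S_t$ for every $t\in[0,R]$, and no selection from the sets $S_t$ has smaller length. Moreover,
\begin{equation}\label{PP}
\|x(t)-x(t')\|^2\le(t+s)^2-(t'+s)^2\quad\mbox{for }0\le t'\le t\le R.
\end{equation}
\end{theorem}
\pf Let $(t_1,t_2)$ be a component of $U\cap(0,R)$. The interpolated points are optimal because $\mathcal H$ is jointly convex and $\phi$ is affine on $[t_1,t_2]$. Any selection agrees with $x$ off $U$ and has length at least $\|x(t_2)-x(t_1)\|$ on $[t_1,t_2]$. This proves the first sentence.

Parameters in different components of $U$ are not tied. By the two lemmas, it therefore suffices to check (\ref{PP}) for $t_1\le t'<t\le t_2$. Lemma \ref{single}, applied to $t_2$ and $t_1$, gives
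\[
\frac{\|x(t)-x(t')\|^2}{(t-t')^2}=\frac{\|x(t_2)-x(t_1)\|^2}{(t_2-t_1)^2}\le1+\frac{2(t_1+s)}{t_2-t_1}\le1+\frac{2(t'+s)}{t-t'},
\]
which is (\ref{PP}). \h

\subsection{Curves Approximated by Paths}

If one extra dimension is allowed, (\ref{PP}) is the only restriction that survives uniform limits.

\begin{theorem}\label{univ}
Let $R>0$ and $s\ge0$. A curve $\gamma:[0,R]\to\R^n$ satisfies {\rm(\ref{PP})} if and only if $(\gamma,0)$ is a uniform limit of Torricelli-Sylvester paths of families of balls $\Theta_j$ of radius $s$ in $\R^{n+1}$, with $I=\emptyset$ and Sylvester radius $R$.
\end{theorem}
\pf Inequality (\ref{PP}) passes to limits. Conversely, let $\gamma$ satisfy it, and fix a grid $R=t_0>\dots>t_L=0$. Take $M^j$ copies of each of the two balls of radius $s$ centered at $c_j^\pm:=(\gamma(t_j),\pm(t_j+s))$. Let $o_j:=(\gamma(t_j),0)$. By (\ref{PP}), $\|o_j-c_l^\pm\|\le t_j+s$ for $l\ge j$. Since also $\|c_0^+-c_0^-\|=2(R+s)$, the Sylvester radius is $R$. Furthermore, $\phi(t_j)\le\mathcal H_{t_j}(o_j)\le CM^{j-1}$ with $C$ independent of $M$. Hence
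\[
\|x(t_j)-c_j^\pm\|\le t_j+s+C/M
\]
for both signs, and so $x(t_j)\to o_j$ as $M\to\infty$. The path and $\gamma$ both satisfy (\ref{PP}), so refining the grid completes the proof. \h

\begin{example}{\rm
The Hilbert curve $g$ maps $[0,1]$ onto a square and satisfies $\|g(a)-g(b)\|^2\le C|a-b|$. The curve $\gamma(t):=g(t^2)/\sqrt C$ satisfies (\ref{PP}) with $R=1$ and $s=0$. Thus paths of finite families of points in $\R^3$ can converge to a curve that fills a square.}
\end{example}

\section{The Length of the Path in the Plane}

In this section the data are points $c_1,\dots,c_m\in\R^2$, so that $\mathcal H_t$ is the sum of the distances to the discs $\B(c_i;t)$. Coordinates in the plane are written $(z,y)$.

\begin{theorem}\label{main}
There are absolute constants $c,C>0$ with the following properties.\\[1ex]
{\rm(1)} The Torricelli-Sylvester path of any $m$ points in the plane has length at most $CR\log m$.\\
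{\rm(2)} For every sufficiently large $m$, there are $m$ distinct points in the plane whose path has length at least $cR\log m$.
\end{theorem}

It is convenient to let $t$ decrease, so that the disc $\B(x(t);t)$ shrinks and points fall out of it. When the outside points are nearly collinear, a light point falling out at the side moves the center quickly along their line. Such a point can be recaptured and used again. Part (2) exploits this, and part (1) limits how much can be gained from it.

\subsection{Construction of Long Paths}

\noindent{\bf Proof of Theorem \ref{main}(2).} Let $K\ge20$ be a large constant and let $N\to\infty$. The constants in $O(\cdot)$ below do not depend on $K$ once $N$ is large. Put
\[
\eta:=1/N,\quad h:=K\eta^2,\quad\lambda:=1+K\eta,\quad L:=\lceil N\log N\rceil,\quad R_j:=1-j(1+\eta)h.
\]
For $0\le j\le3L$, take the points
\[
A_j^\pm:=(\pm R_j,\ jh+\eta),\qquad B_j:=((-1)^j\eta,\ 1-j\eta h),
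\]
with multiplicities $\lambda^j$ and $w_j:=K^{-1}e^{-K}\eta^2\lambda^j$, respectively, rounded up. Since $Lh=o(1)$ and $\lambda^L=N^{K+o(1)}$, there are at most $N^{4K}$ points, all within distance $2$ of the origin.

Fix integers $i\in[L,2L]$ and $l\in[i+N/3,\,i+2N/3]$, and let $k:=2\sum_{j\le i}\lambda^j$. Let $kG$ be the sum of the distances to the points $A_j^\pm$ with $j\le i$ and $B_j$ with $j\le l$, counted with multiplicity. Rounding changes $\nabla G$ by $O(L/k)=o(\eta^{10})$, which is absorbed in the errors below. Summing geometric series gives
\begin{equation}\label{w}
e^{-K}\eta^3/3\le w_l/k\le\eta^3,\qquad\sum_{j\le l}w_j/k\le\eta^2.
\end{equation}

\noindent{\bf Step 1: The minimizer of $G$.} Consider the box $|z|\le2\eta^2$, $|y-ih|\le C_0\eta^2$, where $C_0$ is a constant. All the given points are at distance $1+o(1)$ from it. For $j\le i$, let $\pi_j:=2\lambda^j/k$ and $e_j:=\eta-(i-j)h$. The geometric distribution with ratio $1/\lambda$ has mean $\eta/h$ and variance $\lambda\eta^2/h^2$, and its tail beyond $L$ is negligible. Hence
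\[
\sum\pi_je_j=o(\eta^2),\qquad\sum\pi_je_j^2=(1+o(1))\eta^2.
\]
In the box, the distance to $A_j^\pm$ is $R_i+O(|e_j|+\eta)$. Together with (\ref{w}), this yields
\begin{equation}\label{Gy}
\partial_yG=(1+o(1))(y-ih)+O(\eta^2),
\end{equation}
with a constant independent of $C_0$. The part of $G$ due to the points $A_j^\pm$ is even in $z$, and its second derivative in $z$ is $(1+o(1))\sum\pi_j(y-ih-e_j)^2=(1+o(1))\eta^2$. The distances $\rho_j$ from $(z,y)$ to $B_j$ satisfy $\rho_j^2-\rho_{j+1}^2=(2+o(1))K\eta^3-4(-1)^j\eta z$, so
\begin{equation}\label{order}
0<\rho_j-\rho_{j+1}=O(K\eta^3).
\end{equation}
Since $\sum_{j\le l}(l-j)w_j=O(w_l/\eta^2)$, it follows that $\sum_{j\le l}(-1)^jw_j/\rho_j=(-1)^l(\frac12+o(1))w_l$. Therefore
\begin{equation}\label{Gz}
\partial_zG=\vartheta z-(-1)^l\big(\tfrac12+o(1)\big)\eta w_l/k,\quad\mbox{where }\ \eta^2/2\le\vartheta=\vartheta(z,y)\le3\eta^2.
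\end{equation}
For a large absolute $C_0$, (\ref{Gy}) and (\ref{Gz}) show that $G$ has positive outward derivative on each side of the box. So the minimizer $x_{il}=(z_{il},y_{il})$ of the strictly convex function $G$ lies in the box. By (\ref{w}) and (\ref{Gz}),
\begin{equation}\label{zig}
(-1)^lz_{il}\ge e^{-K}\eta^2/20.
\end{equation}

\noindent{\bf Step 2: The path visits $x_{il}$.} Measure distances from $x_{il}$, and choose $t_{il}\in(\rho_{l+1},\rho_l)$. Then $t_{il}=R_i-(l-i)\eta h+O(\eta^2)$, so for large $K$,
\begin{equation}\label{window}
R_i-3h/4\le t_{il}\le R_i-h/4.
\end{equation}
For $j\le i$, the distance to $A_j^\pm$ is at least $R_i-2\eta^2>t_{il}$. For $j>i$, it is at most
\[
R_j+2\eta^2+\big(2\eta+(j-i)h\big)^2\le R_i-(1-o(1))(j-i)h+O(\eta^2)<t_{il}.
\]
By (\ref{order}), the points used in $G$ are thus strictly outside $\B(x_{il};t_{il})$, and the others are strictly inside. Hence $\mathcal H_{t_{il}}-kG$ is constant near $x_{il}$, and $S_{t_{il}}=\{x_{il}\}$.\\[1ex]
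{\bf Step 3: The length.} For fixed $i$, the number of outside points increases with $l$. So $t_{il}$ decreases with $l$, by Proposition \ref{opt} and the convexity of $\phi$. The intervals (\ref{window}) are disjoint. By (\ref{zig}), the length is at least $L(N/3-2)e^{-K}\eta^2/10$, which is of order $\log N$. Given $m$, take $N:=\lfloor m^{1/(4K)}\rfloor$ and put the remaining points at the origin, which is inside all the discs used. The minimizers are unique and the separations are strict, so a small perturbation makes the points distinct and preserves the estimate. \h

\subsection{Comparison of Two Optimal Solutions}

We turn to part (1). The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ refer to absolute constants, and $|T|$ denotes the measure of a set $T\subset\R$.

We may assume that the points are distinct and no three are collinear. Indeed, approximate the given family by such families with the same $R$. By (\ref{PP}), a subsequence of their paths converges uniformly to a selection from the sets $S_t$. Length is lower semicontinuous, and our path is a shortest selection.

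For $0<t<R$, let $\alpha(t)$ be the multiplier of least norm at $(x(t),t)$, and let $k(t)$ be its mass. Since $\phi(t)>0$, some $\alpha_i$ equals $1$. Put $\rho_i:=\|c_i-x\|$ and $u_i:=(c_i-x)/\rho_i$, so that $\sum\alpha_iu_i=0$. If the vectors $u_i$ with $\alpha_i>0$ are all parallel, there are exactly two of them and $k=2$. The parameters with $-2\in\partial\phi(t)$ form an interval on which the path is a segment of length at most $R$, so we may disregard them. Both $x$ and $\alpha$ are semialgebraic, and we also disregard the finitely many parameters at which they are not $C^1$. The remaining parameters will be called \emph{times}.

A time is \emph{later} if $t$ is smaller, and a dot denotes $-d/dt$. By Proposition \ref{opt}, $k$ is nondecreasing in time. We have to bound the integral of the speed $v:=\|\dot x\|$ over all times.

Let $\varsigma\le10^{-5}$ be a constant to be fixed in Lemma \ref{frame}. Cut $(0,R]$ into the blocks $[(1-\varsigma)t_0,t_0]$ with $t_0=(1-\varsigma)^jR$, $j\ge0$. It suffices to bound the integral over each block by $O(t_0\log(mR/t_0))$, because these bounds sum to $O(R\log m)$. \emph{From now on we fix one block and rescale so that $t_0=1$.} With $N:=mR\ge m$, the goal is
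\begin{equation}\label{goal}
\int v\lesssim\log N.
\end{equation}

By (\ref{PP}), the convex hull $Q$ of this part of the path has diameter at most $\sqrt{2\varsigma}$. Drop the indices for which $\rho_i<t$ throughout the block. Call $i$ \emph{near} if $\rho_i=t$ somewhere in the block. For the other indices, $\alpha_i\equiv1$. Let $\omega_i:=1$ for near $i$ and $\omega_i:=1/\mathrm{dist}(c_i,Q)$ otherwise. Then $\omega_i\asymp1/\|c_i-\zeta\|$ for $\zeta\in Q$. Define
\[
\kappa:=\sum\omega_i\alpha_i,\qquad\Psi:=\min_{\|e\|=1}\sum\omega_i\alpha_i|\det(e,u_i)|.
\]
The difference $\kappa-k$ is constant, $1/N\lesssim\kappa\lesssim N$, and $0<\Psi\le\kappa$. The ratio $\Psi/\kappa$ measures how far the outside points are from being collinear.

Let $H(\zeta)$ be the Hessian of $\sum\alpha_i\|\cdot-c_i\|$ at $\zeta\in Q$. Then $\|H\|\lesssim\kappa$. In any orthonormal coordinates, if $(q_i(\zeta),p_i(\zeta))$ is the unit vector from $\zeta$ toward $c_i$, we have
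\begin{equation}\label{hess}
H_{yy}=\sum\alpha_i\frac{1-p_i(\zeta)^2}{\|c_i-\zeta\|},\qquad H_{yz}=-\sum\alpha_i\frac{p_i(\zeta)q_i(\zeta)}{\|c_i-\zeta\|}.
\end{equation}
We write $x=(z,y)$, $u_i=(q_i,p_i)$, and $u=(q,p)$ for a general vector.

Consider a \emph{pair} of times $t>t'$. Primes mark quantities at $t'$, and $\Delta$ denotes the increment from $t$ to $t'$. Put
\[
\delta:=t-t',\quad d:=x'-x,\quad\beta:=\alpha'-\alpha,\quad F:=\sum\beta_iu_i',\quad E:=\la F,d\ra.
\]
The gradient of $\sum\alpha_i\|\cdot-c_i\|$ is $0$ at $x$ and $F$ at $x'$. Hence $F=\bar Hd$, where $\bar H$ is the mean of $H$ over $[x,x']$, taken with the weights $\alpha$. We have $\la H(\zeta)d,d\ra=\sum\alpha_i\det(d,c_i-\zeta)^2/\|c_i-\zeta\|^3$, and the determinants are constant along $[x,x']$. Thus
\begin{equation}\label{E}
E\asymp\sum\omega_i\alpha_i\det(d,u_i)^2\ge\Psi^2\|d\|^2/\kappa,\qquad\|F\|^2\lesssim\kappa E.
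\end{equation}

Let $\hat c_i:=x'+t'u_i'$. If $\beta_i>0$, then $\rho_i\le t$ and $\rho_i'\ge t'$, so $\hat c_i\in[x',c_i]\subset\B(x;t)$. If $\beta_i<0$, then $\rho_i\ge t$ and $c_i\in[x',\hat c_i]$, so $\|\hat c_i-x\|\ge t$. Expanding $\|\hat c_i-x\|^2$, we obtain in both cases
\begin{equation}\label{sign}
\beta_i\big(\delta_*-\la u_i',d\ra\big)\ge0,\quad\mbox{where }\ \delta_*:=\frac{t^2-t'^2-\|d\|^2}{2t'}\le2\delta.
\end{equation}
Sum over $i$, and then let $t'\to t$, noting that $\delta_*/\delta\to1$. With $\mathcal E:=\la H(x)\dot x,\dot x\ra$, this gives
\begin{equation}\label{energy}
E\le\delta_*\Delta\kappa,\qquad\dot\kappa\ge\mathcal E\gtrsim\Psi^2v^2/\kappa.
\end{equation}

Call the pair \emph{slow} if $\|d\|<\delta$. The later disc is then interior to the earlier one, so all $\beta_i\ge0$. Otherwise call the pair \emph{fast}. For a fast pair, $0<\delta_*\le\delta\le\|d\|$, where positivity follows from (\ref{E}) and (\ref{energy}). Given coordinates, we reflect them so that $d_z,d_y\ge0$, and put
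\[
V:=\|d\|/\delta_*\ge1,\qquad\ve:=d_y/\|d\|.
\]
The \emph{cap} is the set of unit vectors $u$ with $\la u,d\ra\ge\delta_*$. It is an arc shorter than a half circle. Its endpoints $u_\pm=(q_\pm,p_\pm)$ satisfy
\begin{equation}\label{ends}
p_\pm=\ve/V\pm\sqrt{(1-\ve^2)(1-V^{-2})}.
\end{equation}

For a convex function $w(p)$, let $\lambda+\mu p$ be its \emph{chord}, the affine function agreeing with it at $p_\pm$. If $p_+=p_-$, take the supporting line with the smallest $|\mu|$. The linear form
\[
L(u):=\lambda\la u,d\ra/\delta_*+\mu p
\]
satisfies $L(u_\pm)=w(p_\pm)$. Call $w$ \emph{admissible} if $w(p)\le L(u)$ on the cap and $w(p)\ge L(u)$ on the rest of the unit circle. For admissible $w$, (\ref{sign}) gives our basic inequality
\begin{equation}\label{chord}
\sum\beta_iw(p_i')\ge L(F)=\lambda E/\delta_*+\mu F_y.
\end{equation}

\begin{lemma}\label{adm}
Let $w(p)=\max_j(\lambda_j+\mu_jp)$ be a finite maximum with all $\lambda_j\ge0$. Then $w$ is admissible and $\lambda\ge0$.
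\end{lemma}
\pf If $p_+=p_-$, the chord is a convex combination of the affine pieces, so $\lambda\ge0$. Otherwise, a piece that is active at $p_+$ lies below the chord for $p\le p_+$, and in particular at $0$. So again $\lambda\ge0$.

If $V=1$, the cap is a single point, and $L(u)\le\lambda+\mu p\le w(p)$ on the circle. If $V>1$, then $u_+,u_-$ form a basis. The function $g(u):=\max_j(\lambda_j\|u\|+\mu_jp)-L(u)$ is sublinear and vanishes at $u_\pm$. Hence $g\le0$ on the cone they span. Any $u$ outside this cone becomes a nonnegative multiple of $u_+$ or $u_-$ after adding a suitable element of the cone, so $g(u)\ge0$. \h

In particular, $|p|$ is admissible. Its chord $\lambda_0+\mu_0p$ has $\lambda_0\ge0$ and $0\le\mu_0\le1$.

The \emph{frame} of a time is a coordinate system with origin at $x$ and with the $z$-axis along a vector $e$ that attains $\Psi$.

\begin{lemma}\label{frame}
If $\varsigma$ is small enough, then for all times $t\ge t'$ one has, in the frame of $t'$,
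\[
\kappa|y|+\sum\omega_i\alpha_i|p_i|\lesssim\Psi'.
\]
In particular, $\Psi\lesssim\Psi'$.
\end{lemma}
\pf We may take $t>t'$ and $d_y=|y|$. Let $X:=\sum\omega_i\alpha_i|p_i'|$ and $Z:=X+\kappa d_y$. For $\zeta\in[x,x']$ we have $|p_i(\zeta)|\lesssim|p_i'|+d_y$, and so $\sum\omega_i\alpha_i|p_i(\zeta)|\lesssim Z$. It suffices to show that $Z\lesssim\Psi'$. By (\ref{hess}), and since $\beta_i\ne0$ only for near $i$,
\[
c\kappa d_y-CZ\|d\|\le F_y=\sum\beta_ip_i'\le X+\Psi'.
\]
Also $\Psi'-X=\sum\beta_i|p_i'|\ge-CZ\|d\|$. This is trivial for a slow pair, and for a fast pair it follows from (\ref{chord}) and the lower bound on $F_y$. Combining these estimates gives $Z\lesssim\Psi'+Z\sqrt\varsigma$, with a constant independent of $\varsigma$. Now choose $\varsigma$ small. \h

\subsection{Two Potentials}

A \emph{class} is a nonempty set $T$ consisting of all times with $\kappa\in(\ok/2,\ok]$ and $\Psi\in(\bar\Psi/2,\bar\Psi]$, where $\ok$ and $\bar\Psi$ are integer powers of $2$. Put $\eta:=\bar\Psi/\ok\le1$. The aim of this subsection is the following estimate.

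\begin{proposition}\label{class}
For every class, $\int_Tv\lesssim1+|T|\log(2/\eta)$.
\end{proposition}

By (\ref{energy}), $\int_Tv^2\lesssim\eta^{-2}$. We may therefore assume that $\eta$ is smaller than an absolute constant, to be chosen after all the others. Removing an arbitrarily small final part, we may also assume that $T$ has a last time, and we work in its frame. By Lemma \ref{frame}, there is a number $a\asymp\eta$, with $a\le1/100$, such that on $T$
\begin{equation}\label{thin}
|y|\le a,\qquad\sum\omega_i\alpha_i|p_i|\lesssim\eta\ok.
\end{equation}
The second bound persists on $[x,x']$ for every pair in $T$. Hence (\ref{hess}) and (\ref{E}) give
\begin{equation}\label{est}
F_y=\bar H_{yy}d_y+O(\eta\ok\|d\|),\qquad\bar H_{yy}\asymp\ok,\qquad E\gtrsim\ok\big(d_y^2+\eta^2\|d\|^2\big).
\end{equation}
For the term $d_y^2$, use $\ok|d_y|\lesssim\|F\|+\eta\ok\|d\|\lesssim\sqrt{\ok E}$. Put $\mathcal D:=\Delta\kappa+\ok\delta$. By (\ref{energy}),
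\begin{equation}\label{D}
\|F\|+\ok|d_y|\lesssim\sqrt{\ok E}\lesssim\mathcal D.
\end{equation}

Let $Y_i$ be the second coordinate of $c_i$, and define
\[
W_1(Y):=\max\{|Y|,a\}+a,\qquad W_2(Y):=\big(|Y|-\tfrac12\big)_+^6,\qquad P_j:=\sum_{i\ \rm near}\alpha_iW_j(Y_i).
\]
On $T$ we have $0\le P_1\lesssim\eta\ok$ and $0\le P_2\le\ok$. Both $W_j$ are even, convex and constant on $[-a,a]$. As functions on the plane, they are therefore nondecreasing along rays from $x'$. The relative positions of $c_i$ and $\hat c_i$ found before (\ref{sign}) now give
\begin{equation}\label{proj}
\Delta P_j\ge\sum\beta_iw_j(p_i'),\quad\mbox{where }\ w_j(p):=W_j(y'+t'p).
\end{equation}
For a slow pair, $\Delta P_j\ge0$. For a fast pair, we write $Y_\pm:=y'+t'p_\pm$ and denote their mean by $\bar Y=y'+t'\ve/V$.

After a small correction, $P_1$ is monotone and controls the motion across the axis.

\begin{lemma}\label{gamma}
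For a large constant $B$, the function $\Gamma:=P_1+B\eta(\kappa-\ok t)$ has oscillation $O(\eta\ok)$ on $T$, and $\Delta\Gamma\ge\eta\mathcal D$ for all pairs in $T$. For fast pairs,
\[
\Delta\Gamma\gtrsim\ok\|d\|\ve^3,\qquad\mbox{and}\qquad\Delta\Gamma\gtrsim E/\delta_*\ \mbox{ if }V\ge2\mbox{ and }\ve\le1/10.
\]
\end{lemma}
\pf The bound on the oscillation and the case of slow pairs are clear. Since $\Delta\Gamma=\Delta P_1+B\eta\mathcal D$, it suffices to prove the two displayed bounds for $\Delta P_1$, up to errors $O(\eta\mathcal D)$. The function
\[
w_1(p)=\max\{a+y'+t'p,\ a-y'-t'p,\ 2a\}
\]
is admissible by Lemma \ref{adm}. So $\Delta P_1\ge L(F)$, with $\lambda\ge0$ and $|\mu|\le1$.

Fix $C_1$ such that $\ve\ge C_1\eta$ implies $F_y\gtrsim\ok d_y$ and $t'\ve\ge2a$. For such $\ve$, any numbers $\lambda,\mu\ge0$ with $\lambda+\mu\ve/V\ge\ve/(2V)$ satisfy, by (\ref{est}),
\begin{equation}\label{cube}
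\lambda E/\delta_*+\mu F_y\gtrsim\ok\|d\|(\lambda V\ve^2+\mu\ve)\ge\ok\|d\|\ve^3/2.
\end{equation}
If $\ve<C_1\eta$, then $\ok\|d\|\ve^3=O(\eta\mathcal D)$ by (\ref{D}), so the first bound only requires $\Delta P_1\ge-O(\eta\mathcal D)$.\\[1ex]
{\bf Case 1:} $V<2$. Then $\|d\|\le2\delta$. If $\ve<C_1\eta$, then $F_y=O(\eta\ok\delta)$, and we are done. Otherwise $\bar Y\ge0$, so $\mu\ge0$. Also $\lambda+\mu\ve/V\ge w_1(\ve/V)\ge t'\ve/V$ by convexity. Thus (\ref{cube}) applies.\\[1ex]
{\bf Case 2:} $V\ge2$. Let $L_0$ be the linear form belonging to $|p|$. Since $0\le w_1(p)-t'|p|\le2a$, the form $L-t'L_0$ takes values in $[0,2a]$ at $u_\pm$. It is therefore nonnegative at $d$, which is a positive multiple of $u_++u_-$. It is $O(a)$ at a unit vector orthogonal to $d$, because $\|u_+-u_-\|\ge\sqrt3$. As $\la F,d\ra>0$, we get from (\ref{D})
\[
\Delta P_1\ge t'\big(\lambda_0E/\delta_*+\mu_0F_y\big)-O(\eta\mathcal D).
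\]
For $\ve\le1/10$, (\ref{ends}) gives $\pm p_\pm\ge0.8$, and hence $\lambda_0\ge0.8$ and $\mu_0\le\ve$. If $\ve<C_1\eta$, it follows that $\mu_0F_y=O(\eta\mathcal D)$. Otherwise $\mu_0F_y\ge0$, and (\ref{cube}) applies to $\lambda_0,\mu_0$. Both bounds follow. \h

The potential $P_2$ counts outside points far from the axis. It can lose very little unless the center moves across the axis.

\begin{lemma}\label{second}
There is a constant $V_0\ge2$ such that every fast pair in $T$ with $\ve\le\ve_0:=1/(10V_0)$ satisfies
\[
\Delta P_2\ge-C(\ve^6+\eta)\Delta\Gamma,\qquad\mbox{and}\qquad\Delta P_2\ge cE/\delta_*-C\eta\Delta\Gamma\ \mbox{ if }V\ge V_0.
\]
\end{lemma}
\pf We use the bound $\eta^2\ok\delta\le\eta\Delta\Gamma$ from Lemma \ref{gamma} and the identity
\begin{equation}\label{split}
w(p)-L(u)=\lambda\big(1-\la u,d\ra/\delta_*\big)+\big(w(p)-\lambda-\mu p\big).
\end{equation}
{\bf Case 1:} $V\ge V_0$. Take $w=w_2$. Here $\pm Y_\pm\ge3/4$, so $\lambda\gtrsim1$ and $|\mu|\lesssim|\bar Y|\lesssim\eta+\ve/V$. Let $r$ be the distance from a unit vector $u$ to $\{u_+,u_-\}$. The first term on the right of (\ref{split}) has the sign required for admissibility and has modulus $\gtrsim Vr$. The second term is $O(r)$. So $w_2$ is admissible if $V_0$ is large. By (\ref{E}) and (\ref{est}),
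\[
|\mu F_y|\lesssim(\eta+\ve/V)\sqrt{\ok E}\lesssim\eta\sqrt{\ok E}+V^{-2}E/\delta_*.
\]
For large $V_0$, this gives $|\mu F_y|\le\lambda E/(2\delta_*)+O(\eta^2\ok\delta)$. Both assertions follow from (\ref{chord}) and (\ref{proj}).\\[1ex]
{\bf Case 2:} $V<V_0$. On the cap, $qd_z/\delta_*\ge1-\ve V\ge0.9$. So the cap is the arc on which $q>0$ and $p_-\le p\le p_+$. If both $|Y_\pm|\le1/2$, then $w_2$ vanishes on the cap and $\Delta P_2\ge0$.

Otherwise, since $|\bar Y|\le a+\ve\le0.06$, the numbers $Y_+$ and $-Y_-$ are at least $0.38$, and they differ by $2|\bar Y|$. The larger of the values $W_1(Y_\pm)$ is at most $4/3$ times the smaller. The larger of $W_2(Y_\pm)$ is at most $3/2$ times the smaller, plus $O(\bar Y^6)$. Take
\[
w:=w_2+\xi w_1,\qquad\xi:=C_2\bar Y^6,
\]
with a large constant $C_2$. The values $w(p_\pm)$ are then within a factor $3/2$ of each other. As $\lambda$ lies between them, $w(p_\pm)\le3\lambda/2$.

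We check that $w$ is admissible. Both terms in (\ref{split}) are nonpositive on the cap, and both are nonnegative if $p\notin[p_-,p_+]$. There remains the mirror image of the cap, with endpoints $(-q_\pm,p_\pm)$. At these endpoints,
\[
L=w(p_\pm)-2\lambda q_\pm d_z/\delta_*\le1.5\lambda-1.8\lambda\le0.
\]
By linearity, $L\le0\le w$ on that arc.

Thus $\Delta P_2+\xi\Delta P_1\ge\mu F_y$. Here $\mu$ has the sign of $\bar Y$, and $|\mu|\lesssim|\bar Y|$. If $\ve/\eta$ exceeds a large constant, then $\bar Y\ge0$ and $F_y\ge0$. Otherwise $\mu F_y=O(\eta^2\ok\delta)$, because $\|d\|\le V_0\delta$. Since $\Delta P_1\le\Delta\Gamma$ and $\xi\lesssim\ve^6+\eta$, the proof is complete. \h

\noindent{\bf Proof of Proposition \ref{class}.} All the sets of times below are semialgebraic, so apart from finitely many times we may let $t'\to t$ in the two lemmas. Times with $v\le V_0$ contribute $O(1)$. At times with $v>V_0$ and $|\dot y|\ge\ve_0v$, Lemma \ref{gamma} gives $\dot\Gamma\gtrsim\ok v$, so these contribute $O(\eta)$. Let $T^*$ be the rest of $T$.

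A near index with $|Y_i|\ge1/2$ has $|p_i|\ge0.4$, and so $|\det(\dot x,u_i)|\gtrsim v$ on $T^*$. By (\ref{E}) and the two lemmas, we have on $T^*$
\begin{equation}\label{rates}
\mathcal E\gtrsim(P_2+\eta^2\ok)v^2,\qquad\dot\Gamma\gtrsim\mathcal E,\qquad\dot P_2+C\eta\dot\Gamma\gtrsim\mathcal E.
\end{equation}
In particular, $\int_{T^*}v^2\lesssim1/\eta$.

Let $g(t)$ be the supremum of $\Delta\Gamma/(\ok\delta)$ over all later times $t'\in T$. We use the covering argument of the Hardy-Littlewood maximal inequality. The set $\{g>\theta\}$ is covered by intervals $[t',t]$ with $\delta<\Delta\Gamma/(\ok\theta)$, and hence by the fivefold enlargements of a disjoint subfamily. Since $\Gamma$ is monotone on $T$,
\begin{equation}\label{weak}
|\{g>\theta\}|\lesssim\eta/\theta.
\end{equation}

Let $\theta_0$ be a small constant, and suppose that $g(t)\le\theta\le\theta_0$. By Lemma \ref{gamma}, every fast pair in $T$ starting at $t$ has $\ve^3\lesssim\theta$, and so $\ve\le\ve_0$. By Lemma \ref{second}, every pair in $T$ starting at $t$ has $\Delta P_2\ge-C(\theta^2+\eta)\Delta\Gamma$. Thus, for a large constant $C_3$, the function
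\[
\Phi:=\log(P_2+\eta^2\ok)+C_3(\theta^2+\eta)\frac{\Gamma}{\eta^2\ok}
\]
is nondecreasing in time on $\{g\le\theta\}$. By (\ref{rates}), $\dot\Phi\gtrsim v^2$ on $T^*$. Put $\Lambda:=\log(2/\eta)$. Bounding the oscillation of $\Phi$, we obtain
\begin{equation}\label{good}
\int_{T^*\cap\{g\le\theta\}}v^2\lesssim\Lambda+\theta^2/\eta.
\end{equation}

Let $\theta_j:=2^{-j}\theta_0$, and choose $l\ge0$ with $\eta\Lambda\le\theta_l<2\eta\Lambda$. We split $T^*$ according to the value of $g$ and apply the Cauchy-Schwarz inequality to each part. By (\ref{weak}), the part where $g>\theta_0$ contributes $O(\sqrt{\eta\cdot\eta^{-1}})=O(1)$. For $j<l$, the part where $\theta_{j+1}<g\le\theta_j$ contributes
\[
O\Big(\sqrt{\eta\Lambda/\theta_j}+\sqrt{\theta_j}\Big)
\]
by (\ref{weak}) and (\ref{good}), and these terms sum to $O(1)$. Since $\theta_l^2/\eta\lesssim\Lambda$, the part where $g\le\theta_l$ contributes $O(\sqrt{|T|\Lambda})=O(1+|T|\Lambda)$. \h

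\subsection{Nearly Collinear Solutions and the End of the Proof}

There is no lower bound for $\Psi$ in terms of $N$, so the times with very small $\Psi$ need a separate argument. It uses the fact that each point has weight $1$.

\begin{proposition}\label{degen}
Let $\nu_0:=\tau N^{-4}$, where $\tau>0$ is a small absolute constant. Then $\int_{\{\Psi\le\nu_0\}}v\lesssim\log N$.
\end{proposition}
\pf Times with $v\le2$ contribute $O(1)$. On the times with $\mathcal E\ge\tau\kappa v^2$, (\ref{energy}) gives $\int v^2\lesssim\int\dot\kappa/\kappa\lesssim\log N$. For $\nu=2^{-j}\nu_0$, $j\ge0$, let $\mathcal A_\nu$ be the set of the remaining times with $\Psi\le\nu$.

Take $t\ge t'$ in $\mathcal A_\nu$ and use the frame of $t'$. By Lemma \ref{frame}, at time $t$ we have $|y|\lesssim N\nu$ and $\sum\omega_i\alpha_i|p_i|\lesssim\nu$. So $H_{yy}\gtrsim\kappa$ and $H_{yz}=O(\nu)$. Since $\|H\dot x\|^2\lesssim\kappa\mathcal E$, it follows that
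\begin{equation}\label{ydot}
|\dot y|\lesssim\sqrt{\mathcal E/\kappa}+N\nu v.
\end{equation}
Hence $|\dot y|\le v/10$ if $\tau$ is small. As $\dot k\ge\mathcal E>0$, some $\alpha_i$ lies in $(0,1)$. Every such index has $\rho_i=t$ at all nearby times. Thus $\la u_i,\dot x\ra=1$, which yields
\begin{equation}\label{active}
|q_i||\dot z|\le1+|\dot y|,\qquad|p_i|\ge3/4,\qquad\det(\dot x,u_i)^2=v^2-1.
\end{equation}
The fractional part $\chi$ of $k$ is at most the sum of these $\alpha_i$. Therefore $\chi\lesssim\nu$ and $\mathcal E\gtrsim(\chi+\Psi^2/N)v^2$. Since $k$ is monotone with values in $[0,N]$ and $\dot k\ge\mathcal E$, integration with respect to $k$ gives
\begin{equation}\label{frac}
\int_{\mathcal A_\nu}\mathcal E\lesssim N\nu,\qquad\int_{\mathcal A_\nu\setminus\mathcal A_{\nu/2}}v^2\lesssim\int\frac{\dot k}{\chi+\nu^2/N}\lesssim N\log(1/\nu).
\end{equation}

Let $t_\nu:=\inf\mathcal A_\nu$ and $\mathcal B_\nu:=\{t\in\mathcal A_\nu\mid t\le t_\nu+\sqrt\nu\}$. For $t\in\mathcal A_\nu\setminus\mathcal B_\nu$, choose $t'\in\mathcal A_\nu$ with $\delta\ge(t-t_\nu)/2\ge\sqrt\nu/2$, and take $i$ as in (\ref{active}). Then $|p_i'|\ge1/2$, so $\alpha_i'\le2\nu<1$ and $\rho_i'\le t'$. By convexity of the norm and (\ref{PP}),
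\[
\delta\le\rho_i-\rho_i'\le\la u_i,d\ra\le|q_i|\sqrt{2\delta}+O(N\nu).
\]
Since $N\nu\le\sqrt{\tau\nu}$, we get $|q_i|\gtrsim\sqrt\delta$. Insert this in (\ref{active}) and use (\ref{ydot}), absorbing the term $N\nu v$. The result is
\[
v\lesssim(t-t_\nu)^{-1/2}+\nu^{-1/4}\sqrt{N\mathcal E}.
\]
By (\ref{frac}), a subset of $\mathcal A_\nu\setminus\mathcal B_\nu$ of measure $\ell$ therefore contributes $O(\sqrt\ell+N\nu^{1/4})$.

Because $\Psi>0$, a time lies in only finitely many of the sets $\mathcal B_\nu$. Hence $\mathcal A_{\nu_0}$ is covered by the sets
\[
\mathcal A_{\nu_0}\setminus\mathcal B_{\nu_0},\qquad\mathcal B_\nu\cap(\mathcal A_{\nu/2}\setminus\mathcal B_{\nu/2}),\qquad\mathcal B_\nu\setminus\mathcal A_{\nu/2}.
\]
The first contributes $O(1)$ and the second $O(N\nu^{1/4})$. The third contributes $O(\nu^{1/4}\sqrt{N\log(1/\nu)})$, by (\ref{frac}) and the Cauchy-Schwarz inequality. The sum over $\nu$ is $O(1)$. \h

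\noindent{\bf Proof of Theorem \ref{main}(1).} Consider the classes that meet $\{\Psi>\nu_0\}$, and write $\ok=2^j$ and $\bar\Psi=2^l$. Both $|j|$ and $|l|$ are $O(\log N)$. For each $j$ that occurs, let $l_j^-$ and $l_j^+$ be the least and greatest $l$ occurring with it. If $j'$ is the next value that occurs, then all its times are later. So $l_j^+\le l_{j'}^-+O(1)$ by Lemma \ref{frame}. The sum $\sum_j(l_j^+-l_j^-+1)$ therefore telescopes to $O(\log N)$, and this bounds the number of classes.

Each of these classes has $\log(2/\eta)\lesssim\log N$, and their total measure is at most $1$. By Proposition \ref{class}, together they contribute $O(\log N)$. With Proposition \ref{degen}, this proves (\ref{goal}) and the theorem. \h

\begin{corollary}
For $m$ points in the plane, one can choose $k$-centra $x_1,\dots,x_m$ with
\[
\sum_{k<m}\|x_{k+1}-x_k\|^2\le R^2\qquad\mbox{and}\qquad\sum_{k<m}\|x_{k+1}-x_k\|\le CR\log m.
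\]
The order of the second bound cannot be improved.
\end{corollary}
\pf The function $\phi$ has slope $-m$ for $t<0$ and slope $0$ for $t>R$. So there are $R\ge t_1\ge\dots\ge t_m\ge0$ with $-k\in\partial\phi(t_k)$. Take $x_k:=x(t_k)$ and apply Theorems \ref{path} and \ref{main}. In Subsection 4.1, each $x_{il}$ is the unique $k$-centrum for $k$ equal to the number of outside points. This gives the last assertion. \h

\section{Concluding Remarks}

The two problems of \cite{nha} are the ends of a single path. We have found the sharp modulus of continuity of this path for Euclidean balls, and the order of its worst-case length for points in the plane. After a shift of the parameter, Theorem \ref{main} also gives the bound $C(R+s)\log m$ for discs $\Theta_j$ of a common radius $s$.

We have not determined the worst-case length for unequal radii or in dimension $n\ge3$. The lower bound applies in both settings. The upper bound uses equal radii in (\ref{sign}) and (\ref{proj}), and it uses the plane in Lemma \ref{adm}, where the boundary of a cap consists of two points. It would be interesting to know whether the length for $m$ points is at most $R$ times a power of $\log m$ in every dimension.

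\end{document}
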